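# A Threshold for the Reference Ambiguity with Many Objects and a Random Camera Rig

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping images by object does not in general reveal how the viewpoints of different objects correspond. This is the reference ambiguity of Szabó et al. (2017). We determine how much data removes it when the viewpoints come from an unknown rig of about $K$ positions, drawn once at random on a $d$-dimensional torus. Each of $m$ objects is photographed, without noise, from about $n$ random positions of the rig. Each object has its own unknown renderer, and we assume only that it and its inverse have bounded Hölder norm of order $\alpha>1$. The answer depends on $k\asymp\min\{n,\,mn^2/K\}$, the expected number of views of an object that recur elsewhere in the data.

If $k/K^{1/\alpha}\to\infty$, every smooth autoencoder that fits the data with the smallest viewpoint codebook transfers viewpoints with vanishing average error. If $d\ge2$ and $k$ is below $K^{1/\alpha}$ by a polylogarithmic factor, there are renderers for which no method beats chance on an object, even given the true viewpoints of all other objects. For $\alpha>2$, transfer can succeed although two given objects are unlikely to share even one viewpoint. We also give a polynomial-time method for $n\ge K^{1/\alpha+\gamma}$, with any fixed $\gamma>0$, when $m$ is a sufficiently large polynomial in $K$.

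## 1 Introduction

Suppose that we have several images of each of many objects, and know only which images show the same object. We would like to render one object in the pose of another. Szabó et al. (2017) showed that such weak labels do not suffice in general. If two viewpoints are equally likely, an encoder can exchange them for some objects and not for others without changing the distribution of the data. They called this the *reference ambiguity*. It leaves open what data would determine a common reference frame, and how much of it is needed.

Their ShapeNet images have a feature that their analysis does not use: thousands of cars are rendered from one finite set of viewpoints. A uniform distribution on a finite set is the worst case for their argument, since every permutation preserves it. But if the set is irregular, very few permutations extend to smooth maps. The rig then leaves a trace in the images of every object. The difficulty is that the rig is unknown, each object shows a small part of it, and each part is distorted by a different unknown function.

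In this paper we find the amount of data at which this trace can be read. For a random rig of about $K$ positions and renderers of smoothness $\alpha>1$, the threshold is

$$
n\approx K^{1/\alpha}\ \text{ views per object}\qquad\text{and}\qquad m\approx \frac{K^{1+1/\alpha}}{n^2}\ \text{ objects}.
$$

When both quantities are exceeded by a growing factor, minimizing the size of the viewpoint codebook resolves the ambiguity on average (Theorem 2). When $d\ge2$ and either falls short by a polylogarithmic factor, viewpoint labels on all the other objects do not help to align the remaining one (Theorem 1). Thus, up to logarithms, aligning all objects without any viewpoint labels needs no more data than aligning one object to a fully labeled collection. The effect is collective: it can occur when no pair of objects, and no group of bounded size, can be aligned on its own. Theorem 3 reaches the optimal exponent for $n$ in polynomial time, at the cost of more objects.

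## 2 Related work

**Disentangling with weak labels.** Pairs with a common factor identify that factor under suitable assumptions (Szabó et al., 2017; von Kügelgen et al., 2021). Shu et al. (2020) formalize why they do not also identify the varying factor. Guarantees for the varying factor, or for maps between domains, use further information. Examples are several diverse distributions (Kong et al., 2022; Shrestha & Fu, 2024), an orthogonality condition combined with such diversity (Timilsina et al., 2026), and a structural condition combined with an aligned pair (Shrestha et al., 2026). We use one viewpoint distribution, no aligned pairs, and no relation between the renderers.

**Asymmetry and simplicity.** Galanti et al. (2018) proposed that simple distribution-preserving maps are rare. Goldwasser et al. (2023) proved that shared random irregularity makes translation learnable over a finite class of translators. Our upper bound builds on the same principle of weighing randomness against the size of the class. Syrota et al. (2026) and Xu & Kanan (2026) study how asymmetry identifies alignments that preserve distances. Our renderers need not preserve distances. Quantized features are due to van den Oord et al. (2017), and Hsu et al. (2023) used them as an inductive bias for disentangling.

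**Matching without correspondences.** Shuffled regression has been studied for linear and monotone links (Pananjady et al., 2018; Slawski & Sen, 2022; Durot & Mukherjee, 2024). Wee et al. (2026) study multiple noisy views of a high-dimensional point cloud. Bai & Hsing (2005) and Jiao et al. (2025) analyze broken samples with a known joint distribution. We adapt their cycle expansion of the second moment to an unknown nonparametric link, which requires a truncation.

Arias-Castro et al. (2005, 2010) bound the number of independent random points that lie on a Hölder graph. Applied formally to all candidate pairs, their count predicts our exponent for one object against a known collection. It does not give an impossibility result for all estimators, or a way to align many unknown objects at once.

## 3 Disentangling with a finite rig

Viewpoints lie in $V=\mathbb R^d/\mathbb Z^d$, with distance $|u-v|$. Let $\iota:V\to\mathbb R^{2d}$ map each coordinate $v_i$ to $(\cos2\pi v_i,\sin2\pi v_i)$. Fix $\alpha>1$ and put $q=\lceil\alpha\rceil-1$. The norm $\|\cdot\|_\alpha$ is the maximum of the sup norms of the derivatives of order at most $q$ and the $(\alpha-q)$-Hölder constants of those of order $q$.

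Constants $c,C>0$ depend only on $d$, $\alpha$ and the fixed parameters $D,F,L$ introduced below. Throughout, $K$ is sufficiently large, and $o(1)$ refers to $K\to\infty$, uniformly in $m$ and $n$.

**Data model.** Object $j\in\{1,\dots,m\}$, where $m\ge2$, has a renderer $f_j:V\to\mathbb R^D$. In the notation of Szabó et al., $f_j=f(\cdot,\mathbf c_j)$.

**Definition 1.** *A renderer $f_j$ is regular if there are maps $\mathrm{Enc}^*_j:\mathbb R^D\to\mathbb R^{2d}$ and $\mathrm{Dec}^*_j:\mathbb R^{2d}\to\mathbb R^D$, with $\|\cdot\|_\alpha\le L$, such that $f_j=\mathrm{Dec}^*_j\circ\iota$ and $\mathrm{Enc}^*_j\circ f_j=\iota$.*

All renderers are regular and are fixed before the rig is drawn. In particular $\|f_j\|_\alpha\le C$ and $c|u-v|\le|f_j(u)-f_j(v)|\le C|u-v|$.

The *rig* is a Poisson process of intensity $K$ on $V$. Each object is photographed from each rig position independently with probability $p=n/K$, where $1\le n\le K$. This amounts to sampling viewpoints from the uniform distribution on the rig, independently of the object, and discarding duplicates. The learner receives the unordered set of images of each object. The expected number of views of one object that are also used by another is

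$$
k=n\big(1-(1-p)^{m-1}\big)\asymp\min\{n,\ mn^2/K\}.
$$

**The encoder.** The weak labels identify the object, so we take the common feature to be the index $j$. The viewpoint feature of an image $x$ of object $j$ is $\mathrm{Enc}_j(x)\in\mathbb R^F$, for any fixed $F\ge2d$. We want $\mathrm{Enc}_j(f_j(v))$ not to depend on $j$.

**The decoder.** The map $\mathrm{Dec}_j:\mathbb R^F\to\mathbb R^D$ renders object $j$ from a viewpoint feature. We want

$$
\mathrm{Dec}_{j'}\big(\mathrm{Enc}_j(f_j(v))\big)\approx f_{j'}(v),
$$

including at viewpoints that were never photographed.

### 3.1 The reference ambiguity below the threshold

**Theorem 1.** *Let $d\ge2$, $D\ge2d$, and let $L$ exceed a constant depending on $d$ and $\alpha$. Suppose that*

$$
k\le \bar k:=K^{1/\alpha}(\log K)^{-2-2d/\alpha}.
$$

*There is a distribution on regular renderers with the following property. Draw the $f_j$ independently from it, and fix an object $j$ and a viewpoint $v$. Let $\hat x$ be any estimate of $f_j(v)$ computed from $v$, the training images, and the true renderers and viewpoints of all other objects. Then, for every $t>0$,*

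$$
\Pr\big(|\hat x-f_j(v)|\le t\big)\le Ct^d+o(1).
$$

Outputting a random view of the object already succeeds with probability of order $t^d$ for small $t$.

The proof hides the recurring views with a random volume-preserving warp. Put $\lambda=\log K$. For an ordered set $x_1,\dots,x_r\in V$, let $\delta_1=1$ and $\delta_i=\min_{i'<i}|x_i-x_{i'}|$. The first lemma is a form of local nondeterminism.

**Lemma 1.** *For $d\ge2$ there is a random volume-preserving diffeomorphism $T$ of $V$ with $\|T^{\pm1}-\mathrm{id}\|_\alpha\le C/\lambda$ such that, for all $y_1,\dots,y_r$ and $t>0$,*

$$
\Pr\big(|Tx_i-y_i|\le t\text{ for all }i\big)\le\prod_{i=1}^r\big(C\lambda^2t/\delta_i^\alpha\big)^d
\tag{1}
$$

*whenever all $\delta_i\ge K^{-3}$.*

*Proof.* Take a cube of side $\ell$ centered at $0$, a smooth cutoff $\chi$ supported in its interior, and $\xi\in\mathbb R^d$. The vector field with components

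$$
\frac1{d-1}\sum_{b=1}^d\partial_b\big[\chi(z)(\xi_az_b-\xi_bz_a)\big],\qquad a=1,\dots,d,
\tag{2}
$$

is divergence-free, and it equals $\xi$ on any open set where $\chi=1$.

Let $\chi$ be a rescaled fixed function that equals $1$ on the concentric cube of side $5\ell/6$. Draw $\xi$ uniformly from the ball of radius $\lambda^{-2}\ell^\alpha$. The time-one flow preserves volume, fixes the exterior of the cube, and translates the concentric cube of side $2\ell/3$ by $\xi$. By rescaling, the derivatives of order $i\le q+1$ of its displacement are at most $C\lambda^{-2}\ell^{\alpha-i}$.

A *layer* applies independent maps of this kind in all cubes of a tiling of $V$. Its displacement, and that of its inverse, has norm $\|\cdot\|_\alpha\le C\lambda^{-2}$. For each dyadic $\ell\in[K^{-4},1/4]$ in turn, apply $2^d$ independent layers, whose tilings are shifted by the vectors in $\{0,\ell/2\}^d$. Let $T$ be the composition of these $O(\lambda)$ layers.

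The chain rule gives $\|U\circ(\mathrm{id}+W)\|_\alpha\le C\|U\|_\alpha$ when $\|W\|_\alpha\le1$. By induction, every partial composition and its inverse is within $C/\lambda$ of the identity. In particular, it changes distances by a factor of at most $2$.

To prove (1), let $\ell$ be the largest dyadic number at most $\delta_r/(4\sqrt d)$. Consider the position of $x_r$ just before the layers of scale $\ell$. It lies in the concentric half-cube of some cube $Q$ of those layers. Choose $Q$ as a function of the earlier scales only.

When the layer of $Q$ acts, the point has moved by $o(\ell)$, so it is translated by $\xi_Q$. The other $r-1$ points are then at distance at least $\delta_r/2>\operatorname{diam}Q$ from it, so they lie outside $Q$. Condition on all parameters except $\xi_Q$. This fixes $Tx_1,\dots,Tx_{r-1}$, while $Tx_r$ is a volume-preserving image of a uniform point in a ball of radius $\lambda^{-2}\ell^\alpha$. Hence $|Tx_r-y_r|\le t$ has conditional probability at most $(\lambda^2t/\ell^\alpha)^d$. Induction on $r$ finishes the proof. ∎

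The viewpoints used by the objects other than $j$ form a Poisson process of intensity $a=K(1-(1-p)^{m-1})$. Note that

$$
\tau:=\frac{k^2}{an}=\frac kK\le K^{1/\alpha-1}.
$$

Fix a constant $B$ and put $\sigma=K^{-B}$. Let $\kappa_T(x,\cdot)$ be the uniform density on the ball of radius $\sigma$ around $Tx$. Since $T$ preserves volume, $\kappa_T$ integrates to $1$ in each variable.

Define a law $P_T$ on pairs of finite sets $(X,Y)$ as follows. Draw a Poisson process of pairs $(x,y)$ with intensity $k\kappa_T$, and put $x$ in $X$ and $y$ in $Y$. Then add independent Poisson processes of intensities $a-k$ to $X$ and $n-k$ to $Y$. Under $P_0$, the sets $X$ and $Y$ are independent Poisson processes of intensities $a$ and $n$.

**Lemma 2.** *If $d\ge2$ and $k\le\bar k$, then $\mathrm{TV}(\mathbb E_TP_T,\,P_0)=o(1)$.*

*Proof.* **Truncation.** Call a finite set *good* if its points are at least $K^{-3}$ apart and every tree on any $r$ of them satisfies

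$$
\prod_{\text{edges }e}|e|^d\ge(\bar k\lambda^2)^{-r}.
$$

Subsets of good sets are good.

The paired points of $X$ form a Poisson process of intensity $k\le\bar k$. They violate the separation condition with probability $O(K^{2-3d})$. To treat the trees, use $\mathbf 1\{z<y\}\le y/z$, the bound $\int_{|z|\ge K^{-3}}|z|^{-d}dz\le C\lambda$ on $V$, and Cayley's formula. The expected number of violating trees with separated vertices is at most

$$
\sum_{r\ge2}\frac{\bar k^r r^{r-2}}{r!}(\bar k\lambda^2)^{-r}(C\lambda)^{r-1}=o(1).
$$

So the paired points form a good set with probability $1-o(1)$.

Let $\Lambda_T$ be the density, relative to $P_0$, of $P_T$ restricted to this event. It suffices to show that

$$
\mathbb E_{T,T'}\int\Lambda_T\Lambda_{T'}\,dP_0\le1+o(1)
\tag{3}
$$

for independent $T,T'$. Indeed, $\mathbb E_T\Lambda_T$ has mean $1-o(1)$, so (3) makes it converge to $1$ in $L^2(P_0)$.

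**Paths and cycles.** Use the reference measure $\sum_r dx_1\cdots dx_r/r!$ for each finite set. Then $P_0$ has density $e^{-a-n}a^{|X|}n^{|Y|}$, and the restricted $P_T$ has density

$$
e^{-a-n+k}\sum_M\mathbf 1\{M\text{ good}\}\,(a-k)^{|X|-|M|}(n-k)^{|Y|-|M|}\prod_{(x,y)\in M}k\kappa_T(x,y).
$$

Here $M$ ranges over partial matchings, and it is good if its endpoints in $X$ form a good set.

Thus $\int\Lambda_T\Lambda_{T'}dP_0$ is $e^{-(a+n-2k)}$ times an integral over configurations with a good red matching and a good blue matching. A vertex of $X$ has weight $1/a$, multiplied by $a-k$ for each color missing at it. The same holds in $Y$ with $n$ in place of $a$. Red and blue edges have weights $k\kappa_T$ and $k\kappa_{T'}$.

The connected components are alternating paths, including isolated vertices, and alternating cycles. Without the goodness constraints, the exponential formula expresses the integral as the exponential of the total weight of connected configurations.

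The kernels along a path integrate to $1$. Paths with both ends in $X$, both ends in $Y$, or one end in each have total weight

$$
\left[\frac{(a-k)^2}{a}+\frac{(n-k)^2}{n}+\frac{2k(a-k)(n-k)}{an}\right]\sum_{l\ge0}\tau^l=a+n-2k.
$$

This cancels the prefactor. Cycles with $l$ red edges have total weight $(\tau^l/l)\int c_l(x)\,dx$, where

$$
c_l(x_1)=\int\prod_{i=1}^l\kappa_T(x_i,y_i)\,\kappa_{T'}(x_{i+1},y_i)\;dy_1\cdots dy_l\,dx_2\cdots dx_l,\qquad x_{l+1}=x_1.
$$

Bounding one kernel by its supremum gives $c_l\le C\sigma^{-d}$. Since $\tau\le K^{1/\alpha-1}$, there is a constant $l_0$, depending also on $B$, such that the cycles with $l>l_0$ have total weight $o(1)$.

Choose one root in $X$ uniformly on each remaining cycle. If the red matching is good, the roots form a good set. Retaining only this constraint gives

$$
\int\Lambda_T\Lambda_{T'}dP_0\le(1+o(1))\sum_{r\ge0}\frac1{r!}\int_{\{x_1,\dots,x_r\}\text{ good}}\ \prod_{i=1}^r\Big(\sum_{l\le l_0}\frac{\tau^l}{l}c_l(x_i)\Big)dx.
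\tag{4}
$$

**Short cycles are almost fixed points.** This step is a discrete version of the period bound of Yorke (1969). Write $T'^{-1}T=\mathrm{id}+\Delta$. Both the sup norm and the Lipschitz constant of $\Delta$ are $o(1)$.

Along a cycle that contributes to $c_l(x_1)$, we have $x_{i+1}=x_i+\Delta(x_i)+e_i$ with $|e_i|\le4\sigma$. For $l\le l_0$, the sum of these steps is an integer vector of norm $o(1)$, so it is zero. The average of the $\Delta(x_i)$ therefore has norm at most $4\sigma$.

Let $b=\max_i|\Delta(x_i)|$. The cycle has diameter at most $l_0(b+4\sigma)$, so the values $\Delta(x_i)$ differ by at most $(b+4\sigma)/2$. Hence $b\le4\sigma+(b+4\sigma)/2$, which gives $b\le12\sigma$. We conclude that

$$
\sum_{l\le l_0}\frac{\tau^l}{l}c_l(x)\le C\tau\sigma^{-d}\,\mathbf 1\{|Tx-T'x|\le24\sigma\}.
$$

**Averaging.** Condition on $T'$ and apply (1). The powers of $\sigma$ cancel, and the expectation of the $r$-th term in (4) is at most

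$$
\frac{(C\lambda^{2d}\tau)^r}{r!}\int_{\text{good}}\prod_i\delta_i^{-\alpha d}\,dx.
$$

Joining each point to its nearest predecessor gives a tree. On good sets, therefore,

$$
\prod_i\delta_i^{-(\alpha-1)d}\le(\bar k\lambda^2)^{(\alpha-1)r}.
$$

Also $\delta_i^{-d}\le\sum_{i'<i}|x_i-x_{i'}|^{-d}$ for $i\ge2$, so $\int_{\text{good}}\prod_i\delta_i^{-d}dx\le r!\,(C\lambda)^r$. The $r$-th term is thus at most

$$
\big(C\lambda^{2d+2\alpha-1}\,\bar k^\alpha/K\big)^r=(C/\lambda)^r.
$$

Summing over $r$ proves (3). ∎

*Proof of Theorem 1.* Our images have no noise, so we let the renderer supply the perturbation of size $\sigma$.

Tile $V$ by cubes of side $1/\lceil K^3\rceil$. The *core* of a cube is the concentric cube with relative side $1-K^{-2}$. Use (2) to construct a volume-preserving map $J$ that translates each core by an independent uniform vector of norm at most $\sigma$. The cutoffs can be chosen with derivatives up to order $q+3$ bounded by a fixed power of $K$. For a sufficiently large constant $B$, the construction is therefore possible with $\|J^{\pm1}-\mathrm{id}\|_\alpha\le1/\lambda$.

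Define

$$
f_j(u)=\iota(JTu+\theta),
$$

padded with zeros, where $\theta$ is uniform on $V$ and $J,T,\theta$ are independent. This renderer is regular. The required maps are obtained by extending the warp and its inverse from $\iota(V)$, using a fixed tubular projection and cutoff.

Let $X$ be the set of viewpoints of the other objects, and let $Y$ be the image under $JT$ of the viewpoints of object $j$. The learner observes $(X,Y+\theta)$. Its remaining information consists of the other renderers and of which other objects use each point of $X$. Given $X$, that information is independent of $(Y,\theta)$.

The images under $T$ of the recurring viewpoints lie in cores of distinct cubes, except with probability $O(kK^{-2}+k^2K^{-3d})=o(1)$. On this event $J$ perturbs them independently. The remaining points of $Y$ form a Poisson process of intensity $n-k$ for every $J$ and $T$, because these maps preserve volume. So the law of $(X,Y)$ is within $o(1)$ of $\mathbb E_TP_T$, and by Lemma 2 within $o(1)$ of $P_0$.

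Translating $Y$ leaves $P_0$ unchanged. Hence the joint law of $\theta$ and the learner's information is within $o(1)$ of a product law. Finally, $f_j(v)$ is within $C/\lambda$ of $\iota(v+\theta)$. Under a product law, the latter point lies within $t+C/\lambda$ of $\hat x$ with probability at most $C(t+1/\lambda)^d$. ∎

### 3.2 Model training

We now show that a quantized autoencoder succeeds above the threshold.

**Definition 2.** *A model consists of maps $\mathrm{Enc}_j,\mathrm{Dec}_j$ with $\|\cdot\|_\alpha\le L$ and one finite codebook $Z\subset\mathbb R^F$. It fits the data with tolerance $\eta\ge0$ if every training image $x$ of every object $j$ satisfies*

$$
|\mathrm{Dec}_j(\mathrm{Enc}_j(x))-x|\le\eta,\qquad \operatorname{dist}(\mathrm{Enc}_j(x),Z)\le\eta.
$$

**Codebook loss.** Training minimizes $|Z|$ among the models that fit. The maps of Definition 1 fit with $\eta=0$, using one codeword for each viewpoint that was photographed. A minimizer uses no more codewords than that. With $\eta=0$, this rule requires no knowledge of $K$.

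**Theorem 2.** *Let $d\ge1$, and suppose that*

$$
\varepsilon:=\big(K^{1/\alpha}/k\big)^{\alpha/(1+\alpha)}\le1/e.
$$

*Put $w=(\varepsilon/K)^{1/d}$. From the data, choose any model that fits with tolerance $\eta\le w$ and has no more codewords than there are photographed viewpoints. Let $j\ne j'$ be uniformly random objects and let $v$ be uniform on $V$, independently of the data. Then*

$$
\Pr\big(|\mathrm{Enc}_j(f_j(v))-\mathrm{Enc}_{j'}(f_{j'}(v))|>6w\big)\le C\varepsilon\log(1/\varepsilon),
\tag{5}
$$

$$
\mathbb E\,\big|\mathrm{Dec}_{j'}(\mathrm{Enc}_j(f_j(v)))-f_{j'}(v)\big|\le C\big(\varepsilon\log(1/\varepsilon)+n^{-1/d}\big).
\tag{6}
$$

As $\varepsilon\to0$, the accuracy $w$ is finer than the spacing $K^{-1/d}$ of the rig.

*Proof.* Write $g_j=\mathrm{Enc}_j\circ f_j$, so that $\|g_j\|_\alpha\le C$. The idea is that every disagreement at a recurring viewpoint costs a codeword, and that accidental agreements save too few codewords to pay for this.

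**Reduction to a group of objects.** Put

$$
s=\min\{m,\ 1+\lceil p^{-1}\log(1/\varepsilon)\rceil\},\qquad \mu=sp,\qquad \mu_0=\min\{\mu,1\}.
$$

Then $s\ge2$, $\mu\le C\log(1/\varepsilon)$ and $k\le n\mu_0$. Fix a set $S$ of $s$ objects, and define

$$
\mathrm{err}_t(g)=\frac1{s(s-1)}\sum_{j\ne j'\in S}\operatorname{vol}\{v:|g_j(v)-g_{j'}(v)|>t\}.
$$

It suffices to bound $\mathbb E\,\mathrm{err}_{6w}(g)$, since averaging over $S$ gives (5).

Let $N$ and $N_S$ count the viewpoints photographed for all objects and for the objects in $S$. If $s=m$, then $N=N_S$. Otherwise $\mu_0=1$ and $\mathbb E(N-N_S)\le K(1-p)^s\le K\varepsilon$. Also $N_S$ is Poisson, with mean between $1$ and $K\mu_0$. Thus

$$
\mathbb E(N-N_S)\le K\mu_0^2\varepsilon,\qquad \mathbb EN_S^2\le2K^2\mu_0^2.
\tag{7}
$$

**Reconstruction prevents collapse.** Let $\delta>0$ be a sufficiently small constant. The viewpoints of every object in $S$ are $\delta$-dense, except with probability $Cse^{-cn}\le C\varepsilon$. Here we used $n\ge K^{1/\alpha}$, $s\le CK\log K$ and $\varepsilon\ge1/K$.

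On this event, reconstruction and the Lipschitz bounds give, for all $u,v\in V$,

$$
|g_j(u)-g_j(v)|\ge c|u-v|-C\delta,
$$

as $\eta\le\delta$ for large $K$. This is at least $c|u-v|/2$ when $|u-v|\ge\sqrt\delta$. Taylor's formula at distance $\sqrt\delta$ then shows that the least singular value of the derivative of $g_j$ is at least $c/4$. A second application gives $|g_j(u)-g_j(v)|\ge c|u-v|/8$ at shorter distances.

So each $g_j$, $j\in S$, belongs to a fixed class $\mathcal G$ of maps with bounded Hölder norm and a uniform lower Lipschitz bound.

By Kolmogorov & Tikhomirov (1959), a bounded set in $C^\alpha(V,\mathbb R^F)$ has a $w$-net in sup norm of log-cardinality at most $Cw^{-d/\alpha}$. We take the net inside $\mathcal G$. The resulting net for $\mathcal G^s$ has log-cardinality at most $CH$, where $H=sw^{-d/\alpha}$.

**Splits and collisions.** Fix an element $\bar g$ of this net. At each rig position $u$ seen by $S$, mark two of the objects in $S$ that use it, uniformly at random, or one if there is only one. The *values* of $u$ are the points $\bar g_j(u)$ for the marked objects.

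Call $u$ a *split* if it has two values more than $4w$ apart. List the positions in random order, and call $u$ a *collision* if one of its values is within $4w$ of a value of an earlier position. Let $A$ and $A'$ count splits and collisions.

Keep two values from each split and one from every other position, and then discard those of the collisions. At least $N_S+A-2A'$ values remain, and they are pairwise more than $4w$ apart. If $g$ is within $w$ of $\bar g$, the corresponding features are pairwise more than $2w\ge2\eta$ apart. They need distinct codewords, so

$$
N\ge|Z|\ge N_S+A-2A'.
\tag{8}
$$

A rig position is used by at least two objects of $S$ with probability at least $c\mu_0^2$. The marked pair is then uniform. Hence $A$ is Poisson, with mean at least $cK\mu_0^2\,\mathrm{err}_{4w}(\bar g)$. Since $\mathbb Ee^{-A}\le e^{-\mathbb EA/2}$,

$$
\Pr(A\le\mathbb EA/2-t)\le e^{-t}.
$$

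For the collisions, condition on $N_S$ and the marks. The positions are then independent and uniform. The preimage under $\bar g_j$ of any ball of radius $4w$ has volume at most $Cw^d$. Given its predecessors, each position is therefore a collision with probability at most $CN_Sw^d$. Iterating the bound on the exponential moment gives

$$
\Pr(A'\ge CN_S^2w^d+t)\le e^{-t}.
$$

Take $t$ to be a sufficiently large multiple of $H$. Both estimates then hold throughout the net, except with probability $2e^{-H}\le C\varepsilon$. Since $\mathrm{err}_{6w}(g)\le\mathrm{err}_{4w}(\bar g)$, inequality (8) yields

$$
cK\mu_0^2\,\mathrm{err}_{6w}(g)\le N-N_S+CN_S^2w^d+CH
$$

for all the models under consideration at once. By (7),

$$
\mathbb E\,\mathrm{err}_{6w}(g)\le C\Big(\varepsilon+Kw^d+\frac{sw^{-d/\alpha}}{K\mu_0^2}\Big).
$$

We have $Kw^d=\varepsilon$ and $w^{-d/\alpha}=k\varepsilon$. Moreover,

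$$
\frac{s}{K\mu_0^2}=\frac{\max\{\mu,1\}}{n\mu_0}\le\frac{C\log(1/\varepsilon)}{k}.
$$

This proves (5).

**Transfer.** The map $\mathrm{Dec}_{j'}\circ g_{j'}-f_{j'}$ is bounded and Lipschitz, and its norm is at most $\eta$ at the training viewpoints of $j'$. Those viewpoints form a Poisson process of intensity $n$, so the expected norm at $v$ is at most $\eta+Cn^{-1/d}$. Replacing $g_{j'}(v)$ by $g_j(v)$ adds at most $Cw$ outside the event in (5), and at most $C$ on it. As $w\le n^{-1/d}$, we obtain (6). ∎

**Shortcut problem.** Szabó et al. observed that a large viewpoint feature can store the identity of the object. In Theorem 2 the feature dimension $F$ affects only the constants. Storing the identity would split recurring viewpoints and enlarge the codebook, so one objective controls both the shortcut and the reference ambiguity.

### 3.3 Implementation

We do not know how to minimize the codebook efficiently. With more objects, a direct procedure works. It looks for third objects that share a few nearby views with both the source and the target. We count real arithmetic at unit cost.

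**Theorem 3.** *Let $d\ge1$ and $\gamma>0$. There are an integer $R$ and an algorithm, given $K$, $\gamma$ and the fixed model parameters, with the following property. Suppose that $n\ge K^{1/\alpha+\gamma}$ and $m\ge K^{2R}$. For fixed $j\ne j'$ and $v\in V$, the algorithm receives the training data, the indices $j,j'$, and the image $x=f_j(v)$. It runs in time polynomial in the size of the data and, with probability $1-o(1)$, returns $\hat x$ with*

$$
|\hat x-f_{j'}(v)|\le CK^{-1/(\alpha d)}.
$$

*Proof.* Put $h^d=K^{-1/\alpha-\gamma/2}$ and $\nu=nh^d\ge K^{\gamma/2}$. Then

$$
\rho:=\max\{Kh^{\alpha d},\ h^{(\alpha-1)d}\}\le K^{-\beta}
$$

for some $\beta=\beta(\alpha,\gamma)>0$. Let $C_1$ be a sufficiently large constant, independent of $R$.

**The algorithm.** Call two $R$-tuples of images $(x_i)$ and $(y_i)$ *compatible* if some polynomial $P:\mathbb R^D\to\mathbb R^D$, of degree at most $q$ and with coefficients bounded by $C_1$, satisfies $\|P(x_i)-y_i\|_\infty\le C_1h^\alpha$ for all $i$. This is a linear program of constant size.

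A *vote* consists of an object $l\notin\{j,j'\}$ and

- $R$ distinct images $x_i$ of $j$, all within $C_1h$ of $x$;
- $R$ distinct images $z_i$ of $j'$, all within $C_1h$ of $z_1$;
- $2R$ distinct images $y_i,y_i'$ of $l$, all within $C_1h$ of $y_1$;

such that $(x_i)$ is compatible with $(y_i)$, and $(z_i)$ with $(y'_i)$. The algorithm enumerates all votes and returns the coordinatewise median of their images $z_1$. This takes polynomial time.

Call a vote *sound* if some pair $(x_i,y_i)$ shares a viewpoint and some pair $(z_{i'},y'_{i'})$ does too. For a sound vote, the Lipschitz bounds give $|z_1-f_{j'}(v)|\le Ch$. It suffices to show that sound votes form a strict majority.

**Sound votes.** With probability $1-o(1)$, each of $j$ and $j'$ has at least $c\nu$ viewpoints within $h$ of $v$. Condition on the rig and on the views of these two objects. There are $M\ge(c\nu)^{2R}$ ways to choose disjoint $R$-tuples of such viewpoints, one for each object.

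Any third object $l$ that uses all $2R$ of them gives a sound vote. Compatibility follows from the Taylor polynomials of $\mathrm{Dec}^*_l\circ\mathrm{Enc}^*_j$ and $\mathrm{Dec}^*_l\circ\mathrm{Enc}^*_{j'}$.

The numbers of such votes for different $l$ are conditionally independent, lie in $[0,M]$, and have mean $Mp^{2R}$. Since $mp^{2R}\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$, there are at least

$$
\tfrac12(m-2)(c\nu p)^{2R}
\tag{9}
$$

sound votes.

**Unsound votes.** Fix $l$. Round the coefficients of the two polynomials to multiples of $h^\alpha$, and round the viewpoints of $y_1$ and $z_1$ to a grid of mesh about $h$. There are at most $K^{C_2}$ outcomes, where $C_2$ does not depend on $R$. Fix one outcome. Fix also the pattern of equalities among the $4R$ viewpoints of the vote; the number of patterns depends only on $R$.

Form a directed graph on the distinct viewpoints. It has $2R$ vertices from object $l$ and some number $e$ of other vertices. Draw an arrow from the viewpoint of $x_i$ to that of $y_i$ whenever they differ, and do the same from $z_i$ to $y_i'$. An unsound vote has at least $R$ arrows.

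Every vertex has at most one incoming arrow, and there are no loops. Deleting one arrow from each directed cycle leaves a forest with $b\ge R/2$ arrows. Each of the $e$ other vertices has an outgoing arrow and lies on no cycle, so also $b\ge e$.

Every vertex is confined to a fixed ball of volume $O(h^d)$. Given the tail of an arrow, compatibility confines its head to a set of volume $O(h^{\alpha d})$, because $f_l$ has a lower Lipschitz bound. The three objects use their prescribed viewpoints with probability $p^{4R}$. Integrating over the forest from its leaves, we bound the expected number of these votes by

$$
C_R\,p^{4R}(Kh^d)^{2R+e}h^{(\alpha-1)db}
=C_R(\nu p)^{2R}(Kh^{\alpha d})^e\,h^{(\alpha-1)d(b-e)}
\le C_R(\nu p)^{2R}\rho^{R/2}.
$$

In total, the expected number of unsound votes is at most $C_R\,m(\nu p)^{2R}K^{C_2-\beta R/2}$. Choose $R>2C_2/\beta$. By Markov's inequality, their number is below (9) with probability $1-o(1)$. ∎

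## 4 Examples

We report no experiments. The following cases illustrate the theorems and their scope.

**Complete coverage.** If $n=K$, two objects suffice for every $\alpha>1$. Theorem 2 applies with $\varepsilon=K^{-(\alpha-1)/(\alpha+1)}$. This is consistent with Proposition 1 of Szabó et al. Their object-dependent exchanges of viewpoints still preserve the data, but with high probability the ones that disturb a constant fraction of the viewpoints cannot be realized within a fixed smoothness bound.

**Sparse coverage.** Let $\alpha=3$, $d=2$ and $n=K^{2/5}$. Two given objects share a viewpoint with probability at most $K^{-1/5}$. By Theorem 1, a collection of $K^{8/15}/(\log K)^4$ objects can be impossible to align. By Theorem 2, a collection of $K^{8/15}\log K$ objects is aligned with vanishing average error. In the latter collection, only a fraction of order $K^{-1/15}\log K$ of the images have a viewpoint that occurs anywhere else.

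**Regular rigs and random backgrounds.** The ShapeNet rig of Szabó et al. is equally spaced. A cyclic shift of it is smooth and can be applied to each object separately, so our positive results do not explain that experiment. They suggest drawing the rig at random once and then reusing it. A background drawn afresh for each image has the opposite effect: values of the varying factor no longer recur, which corresponds to $k=0$.

## 5 Conclusions

For a random finite rig and smooth invertible renderers, the reference ambiguity has a threshold at about $K^{1/\alpha}$ recurring views per object. Above it, the smallest viewpoint codebook yields a common reference frame on average. Below it, for $d\ge2$, even labels on every other object can leave an object's frame undetermined.

The two bounds differ by a polylogarithmic factor, and we have not proved the lower bound for $d=1$. The constants depend on the image dimension, and we make no claim about gradient descent. Our efficient method uses many more objects than the threshold requires. Whether this gap between statistics and computation is inherent remains open.
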